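\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Optimal dimension-free complexity of a symmetric stochastic ADMM anchored at its ergodic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the dimension-free oracle complexity of linearly constrained two-block convex programs that have a saddle point. One objective function is an average of $N$ convex functions with $\nu$-Lipschitz gradients on the whole space. The other is accessed through its subproblem in the Alternating Direction Method of Multipliers (ADMM), which is assumed solvable. We design a symmetric stochastic ADMM that runs gradient steps and multiplier updates on two independent clocks and uses its own ergodic mean for variance reduction. Without bounded variance or bounded domains, its expected ergodic error is $\C{O}(1/T)$ after $T$ outer iterations. When tuned with bounds on the constraint matrix and on a saddle point, it reaches accuracy $\epsilon$ with $\C{O}(1/\epsilon)$ subproblems, independently of $N$ and $\nu$, and with
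\[
\C{O}\left(N\log\Big(2+\frac{\log N}{\log(2+N/\kappa)}\Big)+\sqrt{N\kappa}\right)
\]
component gradients, where $\kappa=\nu R^2/\epsilon$ and $R$ bounds the initial distance to a solution. For $N\ge2$ and $\epsilon$ below explicit thresholds, we prove that no randomized method improves either count by more than a constant factor uniformly in the dimension, even if it can evaluate proximal mappings of the components. In particular, order $N\log\log N$ component queries are necessary when $\kappa=N$, already for unconstrained problems.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
The subject of this paper is the convex program
\begin{equation}\label{P}
\min\{f(x)+g(y)\mid x\in\C{X},\ y\in\C{Y},\ Ax+By=b\},\qquad
f=\frac1N\sum_{j=1}^Nf_j.
\end{equation}
Here $\C{X}\subset\R^{n_1}$ and $\C{Y}\subset\R^{n_2}$ are closed and convex, $A\in\R^{n\times n_1}$, $B\in\R^{n\times n_2}$ and $b\in\R^n$. The function $g$ is proper and convex, and each $f_j$ is convex with a $\nu$-Lipschitz gradient on $\R^{n_1}$. In statistical learning, $f_j$ is the loss on one sample and $g$ is a structured regularizer. An algorithm for (\ref{P}) pays both for gradients of the $f_j$ and for subproblems involving $g$. We ask how small each cost can be, and whether one algorithm can minimize both.

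For $\beta>0$, the Lagrangian and the augmented Lagrangian of (\ref{P}) are
\begin{align*}
\C{L}(x,y,\lambda)&=f(x)+g(y)-\lambda\tr(Ax+By-b),\\
\C{L}_\beta(x,y,\lambda)&=\C{L}(x,y,\lambda)+\tfrac\beta2\|Ax+By-b\|^2.
\end{align*}
ADMM \cite{GM76,GM75} minimizes $\C{L}_\beta$ in $x$, then in $y$, and then updates $\lambda$. Its symmetric form \cite{HMY16} follows the computation of $x^{k+1}$ by
\begin{equation}\label{outer}
\left\{\begin{array}{lll}
\lambda^{k+\frac12}&=&\lambda^k-\tau\beta(Ax^{k+1}+By^k-b),\\[2pt]
y^{k+1}&\in&\arg\min\limits_{y\in\C{Y}}\ \C{L}_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-y^k\|_L^2,\\[2pt]
\lambda^{k+1}&=&\lambda^{k+\frac12}-s\beta(Ax^{k+1}+By^{k+1}-b),
\end{array}\right.
\end{equation}
where $L\succeq0$ is an optional proximal matrix. As in \cite{BHSZ21}, which builds on \cite{BLXZ18}, we take the dual stepsizes in
\begin{equation}\label{Delta}
\Delta=\{(\tau,s)\mid \tau+s>0,\ \tau\le1,\ 1+\tau+s-\tau^2-\tau s-s^2\ge0\}.
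\end{equation}

Stochastic versions of ADMM go back to Ouyang et al.\ \cite{OHTG13}. Bai, Hager and Zhang \cite{BHZ22} solved the $x$-subproblem by an inner loop of accelerated stochastic gradient steps. Bai, Han, Sun and Zhang \cite{BHSZ21} combined this loop with (\ref{outer}). Their method, SAS-ADMM, has an expected ergodic error $\C{O}(1/T)$ after $T$ outer iterations. This guarantee assumes bounded variance and uses order $T^{1+\varrho}$ stochastic gradients with $\varrho>1$. The experiments in \cite{BHSZ21} use a control variate anchored at the ergodic mean of the iterates, but the theory there does not quantify its benefit.

The variance-reduced methods in \cite{FCL17,LSC17,ZK16} use the estimator of Johnson and Zhang \cite{JZ13}. They solve a $y$-subproblem for every stochastic gradient step, which ties the two costs together. Gradient sliding \cite{Lan16} was introduced to separate such costs. Let $R$ bound the initial distance to a solution, let $\epsilon$ be the accuracy, and put $\kappa=\nu R^2/\epsilon$. The primal-dual sliding method of Lan, Ouyang and Zhou \cite{LOZ23} handles linear constraints with $\C{O}(\sqrt\kappa)$ full gradients, that is, $\C{O}(N\sqrt\kappa)$ component gradients. Separation of oracle costs up to logarithmic factors is studied in \cite{Iva22}, and updates on several timescales in \cite{ZJ25}. For recent variance-reduced methods for constrained finite sums, see \cite{GB26,LX26}.

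For unconstrained finite sums, Woodworth and Srebro \cite{WS16} proved the lower bound $\Omega(N+\sqrt{N\kappa})$ for randomized methods. After the accelerated methods of \cite{AZ18,LLZ19}, Song, Jiang and Ma \cite{SJM20} obtained the upper bound $\C{O}(N\log\log N+\sqrt{N\kappa})$; see also \cite{CJJS22,Li21}. These bounds differ when $\kappa$ is near $N$, and we know of no earlier lower bound containing the iterated logarithm.

We show that the correct gradient complexity, with or without the constraints, is
\begin{equation}\label{G}
\C{G}(N,\kappa)=N\Lambda+\sqrt{N\kappa},\qquad
\Lambda=\log_2\Big(2+\frac{\log N}{\log(2+N/\kappa)}\Big).
\end{equation}
Suppose that $\|A\|\le a$, that the $y$-subproblems are solvable, and that some saddle point satisfies $\|x^*-x^0\|\le R$ and $\|\lambda^*\|\le\rho/2$. Then a suitably tuned symmetric ADMM reaches accuracy $\epsilon$ with at most $18\,\C{G}(N,\kappa)$ component gradients and $\C{O}(1+a\rho R/\epsilon)$ subproblems (Theorem~\ref{upper}). If $N\ge2$, $\kappa>10$ and $\epsilon\le a\rho R/24$, every randomized method that achieves this accuracy in all dimensions needs at least $\C{G}(N,\kappa)/144$ component queries and $a\rho R/(48\epsilon)$ subproblems (Theorem~\ref{lower}). Thus there is no trade-off between the two costs, and the iterated logarithm cannot be removed.

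\section{Preliminaries}
\subsection{Notations and assumptions}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a symmetric matrix $P\succeq0$ we write $\|x\|_P^2=x\tr Px$. The proximal point of a convex function $\phi$ is $\mathrm{prox}_{\phi}(x)=\arg\min_z\{\phi(z)+\frac12\|z-x\|^2\}$. We put $F(x,y)=f(x)+g(y)$ and let $F^*$ be the optimal value of (\ref{P}).

\smallskip
\begin{assumption}\label{A1}
The Lagrangian $\C{L}$ has a saddle point $(x^*,y^*,\lambda^*)$ on $\C{X}\times\C{Y}\times\R^n$. For all $\beta>0$ and $c\in\R^n$, the minimum in
\begin{equation}\label{gq}
\min_{y\in\C{Y}}\ g(y)+\tfrac\beta2\|By-c\|^2
\end{equation}
is attained. If $L\ne0$ is used, the minimum in (\ref{outer}) is also attained.
\end{assumption}

\smallskip
\begin{assumption}\label{A2}
Each $f_j:\R^{n_1}\to\R$ is convex and $\nu$-smooth, meaning that $\nabla f_j$ is $\nu$-Lipschitz on $\R^{n_1}$.
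\end{assumption}
\smallskip

Unlike \cite{BHSZ21}, we require smoothness outside $\C{X}$ as well. This gives, by \cite[Theorem 2.1.5]{Nes04},
\begin{equation}\label{coco}
\frac{\|\nabla f_j(x)-\nabla f_j(x')\|^2}{2\nu}\le f_j(x)-f_j(x')-\ip{\nabla f_j(x')}{x-x'}\le\frac\nu2\|x-x'\|^2.
\end{equation}

\subsection{Error measure and oracle model for (\ref{P})}
For $\rho>0$ and $(x,y)\in\C{X}\times\C{Y}$, define
\[
\Err(x,y)=F(x,y)-F^*+\rho\|Ax+By-b\|.
\]
The saddle point inequality gives $F(x,y)-F^*\ge-\|\lambda^*\|\,\|Ax+By-b\|$. Hence, if $\|\lambda^*\|\le\rho/2$,
\[
|F(x,y)-F^*|\le\Err(x,y),\qquad \|Ax+By-b\|\le\tfrac2\rho\,\Err(x,y).
\]

Let $\C{P}=\C{P}(N,\nu,a,R,\rho)$ be the class of problems (\ref{P}), in all finite dimensions and with a starting point $x^0\in\C{X}$, that satisfy Assumptions~\ref{A1} and \ref{A2} and have a saddle point with
\[
\|A\|\le a,\qquad\|x^*-x^0\|\le R,\qquad\|\lambda^*\|\le\rho/2.
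\]
A \emph{method} knows these five positive parameters and the data $A,B,b,\C{X},\C{Y},x^0$. It may use randomness and unlimited computation. It learns about the objective through two kinds of adaptively chosen queries.
\begin{itemize}
\item An \emph{$f$-query} specifies an index $j$, any point $x\in\R^{n_1}$ and any $\alpha>0$. It returns $f_j(x)$, $\nabla f_j(x)$ and $\mathrm{prox}_{\alpha f_j}(x)$.
\item A \emph{$g$-query} specifies $\beta$ and $c$. It returns a minimizer of (\ref{gq}).
\end{itemize}
A method is \emph{$\epsilon$-accurate} if its output satisfies $\E[\Err]\le\epsilon$ on every problem in $\C{P}$. Our algorithm will use only the gradient from an $f$-query.

\section{The proposed algorithm}
Fix an integer $T\ge1$ and a number $\gamma>0$. We partition the interval $(0,T]$ in two ways.

The \emph{multiplier clock} consists of the intervals $J_k=(k,k+1]$, $0\le k<T$. The \emph{gradient clock} consists of epochs $(\theta_{i-1},\theta_i]$, where $\theta_0=0$,
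\begin{equation}\label{theta}
\theta_1=\min\Big\{T,\frac\gamma\nu\Big\},\qquad
\theta_i=\min\Big\{T,\ \theta_{i-1}+\sqrt{\frac{N\gamma\theta_{i-1}}{2\nu}}\Big\}\quad(2\le i\le S),
\end{equation}
and $S$ is the first index with $\theta_S=T$. Put $\alpha_i=1-\theta_{i-1}/\theta_i$. The first epoch is a single \emph{slot} $I_1$. Every later epoch is cut into $N$ half-open slots of equal length, and the slots are numbered $I_1,I_2,\ldots$ from left to right. A \emph{cell} is a nonempty intersection $I_t\cap J_k$.

Algorithm~\ref{algo} builds a path $z:(0,T]\to\C{X}$ that is constant on each cell. Ties in the $y$-subproblem are broken by a fixed rule.

\renewcommand\figurename{Alg.}
\begin{figure}[ht]
\begin{center}
\begin{tabular}{l}
\hline\\[-6pt]
{\bf Parameters:} $T$, $\beta>0$, $\gamma>0$, $\C{M}\succeq\beta A\tr A$, $L\succeq0$, $(\tau,s)\in\Delta$.\\
{\bf Initialization:} Take $x^0\in\C{X}$, $y^{-1}\in\C{Y}$, $\lambda^{-\frac12}=0$ and $u_0=x^0$.\\
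\qquad Compute $y^0,\lambda^0$ from the last two lines of (\ref{outer}) with $k=-1$.\\[3pt]
{\bf For} each cell $I_t\cap J_k$, from left to right, with $I_t$ in epoch $i$:\\
\quad 1. If the cell starts $I_t$ and $t=1$, set $d_1=\nabla f(x^0)$.\\
\qquad If it starts $I_t$ and $t>1$, draw an independent uniform $\xi_t\in\{1,\ldots,N\}$, set\\
\qquad\qquad $\hat x_t=(1-\alpha_i)\bar x_{i-1}+\alpha_iu_{t-1}$,\\
\qquad\qquad $d_t=\nabla f_{\xi_t}(\hat x_t)-\nabla f_{\xi_t}(\bar x_{i-1})+\nabla f(\bar x_{i-1})$.\\
\quad 2. If the cell starts $J_k$, set $h^k=-A\tr[\lambda^k-\beta(Ax^k+By^k-b)]$.\\
\quad 3. On the cell, set\\
\qquad\qquad $z=\arg\min\limits_{x\in\C{X}}\ \ip{d_t+h^k}{x}+\frac{\gamma}{2|I_t|}\|x-u_{t-1}\|^2+\frac12\|x-x^k\|_{\C{M}}^2$.\\
\quad 4. If the cell ends $I_t$, let $u_t$ be the mean of $z$ over $I_t$.\\
\qquad If it ends epoch $i$, let $\bar x_i$ be the mean of $z$ over $(0,\theta_i]$.\\
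\quad 5. If the cell ends $J_k$, let $x^{k+1}$ be the mean of $z$ over $J_k$ and apply (\ref{outer}).\\
{\bf end}\\
{\bf Return} $(x_T,y_T)=\frac1T\sum_{k=1}^T(x^k,y^k)$.\\[4pt]
\hline
\end{tabular}
\end{center}
\caption{Symmetric stochastic ADMM anchored at its ergodic mean}\label{algo}
\end{figure}
\renewcommand\figurename{Fig.}

Several comments on the algorithm are in order.
\begin{itemize}
\item[(i)] Step 3 has the form of the inner step of \cite{BHZ22,BHSZ21}. It is a projection onto $\C{X}$ when $\C{M}$ is a multiple of the identity. The difference is that each proximal center is refreshed on its own clock, and the acceleration is never restarted.
\item[(ii)] Neither partition has to refine the other. Short slots give many gradient steps per outer iteration, as in SAS-ADMM. Long slots reuse one gradient for many outer iterations, as in sliding methods \cite{Lan16,LOZ23}. Both regimes can occur in one run.
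\item[(iii)] The anchor $\bar x_i$ is the running ergodic mean of the path, and $\bar x_S=x_T$. Pulling $\hat x_t$ toward the anchor is an idea of \cite{AZ18}, and the growth rule (\ref{theta}) is that of \cite{SJM20}.
\item[(iv)] The gradient $\nabla f(\bar x_{i-1})$ is computed once per epoch, so an epoch costs at most $3N$ component gradients. There are $T+1$ subproblems in $y$ and at most $T+NS$ cells. All means can be accumulated recursively, so only a fixed number of vectors is stored.
\end{itemize}

\section{Convergence analysis}
Throughout this section, Assumptions~\ref{A1} and \ref{A2} hold and a saddle point is fixed. We attach one quantity to each clock:
\begin{align*}
\Gamma&=\sum_t\Big(|I_t|\ip{d_t}{u_t-x^*}+\frac\gamma2\|u_t-u_{t-1}\|^2\Big),\\
\Psi_k&=\ip{h^k+\C{M}(x^{k+1}-x^k)}{x^{k+1}-x^*}.
\end{align*}
The following lemma is the only place where the two clocks interact.

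\begin{lemma}\label{couple}
Every run of Algorithm~\ref{algo} satisfies
\[
\Gamma+\sum_{k=0}^{T-1}\Psi_k\le\frac\gamma2\|x^0-x^*\|^2.
\]
\end{lemma}
\begin{proof}
On the cell $I_t\cap J_k$, the optimality condition of Step 3 gives
\[
\ip{d_t+\tfrac{\gamma}{|I_t|}(z-u_{t-1})}{z-x^*}+\ip{h^k+\C{M}(z-x^k)}{z-x^*}\le0.
\]
Both terms are convex quadratic functions of $z$. The coefficients of the first depend only on $t$, and those of the second only on $k$. Integrate over $(0,T]$, and apply Jensen's inequality to the first term on each $I_t$ and to the second on each $J_k$. This yields
\[
\sum_t\big(|I_t|\ip{d_t}{u_t-x^*}+\gamma\ip{u_t-u_{t-1}}{u_t-x^*}\big)+\sum_k\Psi_k\le0.
\]
The claim follows by summing the identity
\[
2\ip{u_t-u_{t-1}}{u_t-x^*}=\|u_t-u_{t-1}\|^2+\|u_t-x^*\|^2-\|u_{t-1}-x^*\|^2
\]
over $t$.
\end{proof}

\subsection{More technical results}
The next lemma is the epoch estimate underlying \cite{SJM20}. We prove it in a form that does not depend on how $u_t$ is computed from $d_t$.

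\begin{lemma}\label{vr}
We have $T\,\E[f(x_T)-f(x^*)]\le\E[\Gamma]$.
\end{lemma}
\begin{proof}
Write $\varphi=f-f(x^*)$. Since $\bar x_1=u_1$ and $\nu\theta_1\le\gamma$, convexity and (\ref{coco}) give
\begin{equation}\label{first}
\theta_1\varphi(\bar x_1)\le|I_1|\ip{d_1}{u_1-x^*}+\tfrac\gamma2\|u_1-u_0\|^2.
\end{equation}
Now let $I_t$ lie in epoch $i\ge2$. Abbreviate $\alpha=\alpha_i\in(0,1)$ and $\bar x=\bar x_{i-1}$, and put
\begin{gather*}
x_t^+=(1-\alpha)\bar x+\alpha u_t,\qquad \delta_t=\nabla f(\hat x_t)-d_t,\\
E_t=f(\bar x)-f(\hat x_t)-\ip{\nabla f(\hat x_t)}{\bar x-\hat x_t}.
\end{gather*}
As $x_t^+-\hat x_t=\alpha(u_t-u_{t-1})$, smoothness and then convexity give
\begin{align*}
\varphi(x_t^+)&\le\varphi(\hat x_t)+\ip{\nabla f(\hat x_t)}{x_t^+-\hat x_t}+\tfrac{\nu\alpha^2}2\|u_t-u_{t-1}\|^2\\
&\le(1-\alpha)(\varphi(\bar x)-E_t)+\alpha\ip{d_t+\delta_t}{u_t-x^*}+\tfrac{\nu\alpha^2}2\|u_t-u_{t-1}\|^2.
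\end{align*}
The points $\bar x$, $u_{t-1}$ and $\hat x_t$ are determined before $\xi_t$ is drawn. Conditionally on the earlier draws, $\delta_t$ has mean zero, and its second moment is at most
\[
\frac1N\sum_{j=1}^N\|\nabla f_j(\hat x_t)-\nabla f_j(\bar x)\|^2\le2\nu E_t
\]
by (\ref{coco}). Young's inequality therefore gives
\[
\E\big[\alpha\ip{\delta_t}{u_t-x^*}\big]=\E\big[\alpha\ip{\delta_t}{u_t-u_{t-1}}\big]
\le\E\Big[(1-\alpha)E_t+\frac{\nu\alpha^2\|u_t-u_{t-1}\|^2}{2(1-\alpha)}\Big].
\]
Consequently,
\[
\E[\varphi(x_t^+)]\le\E\Big[(1-\alpha)\varphi(\bar x)+\alpha\ip{d_t}{u_t-x^*}+\frac{\nu\alpha^2}{1-\alpha}\|u_t-u_{t-1}\|^2\Big].
\]
Multiply by $\theta_i/N$ and sum over the $N$ slots of the epoch. The mean of the points $x_t^+$ is $\bar x_i$. Moreover, $\theta_i(1-\alpha)=\theta_{i-1}$, $\theta_i\alpha/N=|I_t|$ and, by (\ref{theta}),
\[
\frac{\theta_i}N\cdot\frac{\nu\alpha^2}{1-\alpha}=\frac{\nu(\theta_i-\theta_{i-1})^2}{N\theta_{i-1}}\le\frac\gamma2.
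\]
Thus $\E[\theta_i\varphi(\bar x_i)-\theta_{i-1}\varphi(\bar x_{i-1})]$ is at most the expected contribution of epoch $i$ to $\Gamma$. Sum over $i$, add (\ref{first}), and use $\bar x_S=x_T$.
\end{proof}
\smallskip

We turn to the multiplier clock. Put $\sigma=\tau+s$. Since $\tau^2+\tau s+s^2\ge3\sigma^2/4$, every pair in $\Delta$ has $0<\sigma\le2$. The last inequality in (\ref{Delta}) reads $(2-\sigma)(1+\tau)\ge(1-s)^2$. It excludes $\tau\le-1$, because then $s>1$. Hence
\begin{equation}\label{omega}
0\le\omega_1:=\frac{(1-s)^2\beta}{1+\tau}\le(2-\sigma)\beta,\qquad \omega_2:=\frac{1-\tau}{1+\tau}\ge0.
\end{equation}
With $r^k=Ax^k+By^k-b$, $e^k=B(y^k-y^*)$ and $\C{D}=\C{M}-\beta A\tr A$, define $V_k(\lambda)\ge0$ by
\begin{align*}
2V_k(\lambda)={}&\tfrac1{\sigma\beta}\|\lambda^k-\tau\beta e^k-\lambda\|^2+(1-\tau)\beta\|e^k\|^2+\|x^k-x^*\|_{\C{D}}^2\\
&+\|y^k-y^*\|_L^2+\omega_1\|r^k\|^2+\omega_2\|y^k-y^{k-1}\|_L^2.
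\end{align*}
The following estimate condenses the deterministic part of \cite[Section 4]{BHSZ21}. It holds whatever the points $x^{k+1}$ are.

\begin{lemma}\label{admm}
For $0\le k<T$ and every $\lambda\in\R^n$,
\[
g(y^{k+1})-g(y^*)-\ip{\lambda}{r^{k+1}}-\Psi_k\le V_k(\lambda)-V_{k+1}(\lambda).
\]
\end{lemma}
\begin{proof}
For $k\ge-1$ and $y\in\C{Y}$, the $y$-subproblem gives
\begin{equation}\label{yopt}
g(y)-g(y^{k+1})\ge\ip{B\tr(\lambda^{k+\frac12}-\beta r^{k+1})-L(y^{k+1}-y^k)}{y-y^{k+1}}.
\end{equation}
Fix $k\ge0$ and write $r=r^{k+1}$, $p=e^{k+1}-e^k$ and $\tilde\lambda=\lambda^k-\beta(r-p)$. The updates imply
\begin{align*}
h^k+\C{M}(x^{k+1}-x^k)&=-A\tr\tilde\lambda+\C{D}(x^{k+1}-x^k),\\
\lambda^{k+\frac12}-\beta r&=\tilde\lambda-\tau\beta r-(1-\tau)\beta p,\\
\lambda^{k+1}-\tau\beta e^{k+1}&=\lambda^k-\tau\beta e^k-\sigma\beta r.
\end{align*}
Let $Z$ be the left side of the claimed inequality. By (\ref{yopt}) with $y=y^*$, the first two identities, and $A(x^{k+1}-x^*)=r-e^{k+1}$,
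\begin{align*}
Z\le{}&\ip{\lambda^k-\tau\beta e^k-\lambda}{r}-\beta\|r\|^2+(1-\tau)\beta\ip{p}{r-e^{k+1}}\\
&-\ip{\C{D}(x^{k+1}-x^k)}{x^{k+1}-x^*}-\ip{L(y^{k+1}-y^k)}{y^{k+1}-y^*}.
\end{align*}
Let $W_k$ be $V_k(\lambda)$ without its last two terms. Completing squares with the third identity, and dropping two nonpositive terms, we get
\begin{equation}\label{Z}
Z\le W_k-W_{k+1}-\tfrac{(2-\sigma)\beta}2\|r\|^2+(1-\tau)\beta\big(\ip pr-\tfrac12\|p\|^2\big).
\end{equation}

Next add (\ref{yopt}) at index $k$ with $y=y^k$ to (\ref{yopt}) at index $k-1$ with $y=y^{k+1}$. With $\chi=\|y^k-y^{k-1}\|_L^2-\|y^{k+1}-y^k\|_L^2$, this gives
\[
(1+\tau)\beta\ip pr\le\beta\ip{p}{(1-s)r^k+\tau p}+\tfrac12\chi.
\]
Multiplying by $\omega_2$, we see that the last term of (\ref{Z}) is at most
\[
\frac{\beta\big(2(1-\tau)(1-s)\ip p{r^k}-(1-\tau)^2\|p\|^2\big)}{2(1+\tau)}+\frac{\omega_2}2\chi
\le\frac{\omega_1}2\|r^k\|^2+\frac{\omega_2}2\chi.
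\]
Substitute this in (\ref{Z}) and use (\ref{omega}).
\end{proof}

\begin{lemma}\label{count}
Algorithm~\ref{algo} evaluates at most $18\,\C{G}(N,\nu T/\gamma)$ component gradients.
\end{lemma}
\begin{proof}
Let $\kappa=\nu T/\gamma$. Define $\phi_1=2/N$ and $\phi_{i+1}=\phi_i+\sqrt{\phi_i}$. Then $\theta_i=\min\{T,N\gamma\phi_i/(2\nu)\}$, so $S$ is the first index with $\phi_S\ge2\kappa/N$.

From $\phi_{i+1}\ge\sqrt{\phi_i}$ we get $\phi_i\ge N^{-2^{1-i}}$. For $i_0=1+\lceil\Lambda\rceil$, it follows that
\[
\phi_{i_0}\ge(2+N/\kappa)^{-1}\ge\tfrac13\min\{1,\kappa/N\}.
\]
Since $\phi_{i+1}\ge\min\{2\phi_i,2\}$, we have $\phi_{i_0+3}\ge\min\{2,2\kappa/N\}$. Finally, $\phi_i\ge1$ implies $\sqrt{\phi_{i+1}}\ge\sqrt{\phi_i}+1/3$. Hence $S\le\Lambda+5+5\sqrt{\kappa/N}$. As $\Lambda\ge1$, we obtain $3NS\le18\,\C{G}(N,\kappa)$.
\end{proof}

\subsection{Iteration complexity in expectation}
We first give a bound that holds for all admissible parameters.

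\begin{theorem}\label{rate}
Under Assumptions~\ref{A1} and \ref{A2}, for every $(\tau,s)\in\Delta$ and every $\rho>0$, the output of Algorithm~\ref{algo} satisfies
\begin{equation}\label{ratebound}
\E[\Err(x_T,y_T)]\le\frac1T\Big(\frac\gamma2\|x^0-x^*\|^2+\max_{\|\lambda\|\le\rho}V_0(\lambda)\Big).
\end{equation}
The run uses $T+1$ subproblems in $y$ and at most $18\,\C{G}(N,\nu T/\gamma)$ component gradients.
\end{theorem}
\begin{proof}
Sum Lemma~\ref{admm} over $k$, add Lemma~\ref{couple}, and use the convexity of $g$. In every run and for every $\lambda$,
\[
\Gamma+T\big(g(y_T)-g(y^*)-\ip\lambda{Ax_T+By_T-b}\big)\le\frac\gamma2\|x^0-x^*\|^2+V_0(\lambda).
\]
Maximize over $\|\lambda\|\le\rho$, then take expectations and apply Lemma~\ref{vr}. This proves (\ref{ratebound}), because $V_0$ is deterministic. The gradient count is Lemma~\ref{count}.
\end{proof}
\smallskip

A suitable choice of parameters separates the two costs completely. Put
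\[
C_{\tau,s}=\frac{(1+2|s|+\frac32|\tau|)^2}{\tau+s}+\frac94(1-\tau)+1+\frac{4(1-s)^2}{1+\tau}.
\]

\begin{theorem}\label{upper}
Let $(\tau,s)\in\Delta$ and $\epsilon>0$, and choose
\[
\beta=\frac\rho{aR},\quad\C{M}=\beta a^2I,\quad L=0,\quad
T=\Big\lceil\frac{C_{\tau,s}\,a\rho R}\epsilon\Big\rceil,\quad\gamma=\frac{\epsilon T}{R^2}.
\]
Then Algorithm~\ref{algo} is $\epsilon$-accurate on $\C{P}(N,\nu,a,R,\rho)$. It makes at most $18\,\C{G}(N,\nu R^2/\epsilon)$ $f$-queries and at most $2+C_{\tau,s}\,a\rho R/\epsilon$ $g$-queries.
\end{theorem}
\begin{proof}
Let $p=-\beta r^0-\lambda^*$. The saddle point satisfies $g(y^0)-g(y^*)\ge\ip{\lambda^*}{e^0}$. Adding (\ref{yopt}) with $k=-1$ and $y=y^*$ gives $\ip p{e^0}\ge0$. The vector
\[
p+\beta e^0=-\lambda^*-\beta A(x^0-x^*)
\]
has norm at most $3\rho/2$, so the same is true of $p$ and of $\beta e^0$. In particular, $\beta\|r^0\|\le2\rho$.

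Since $\lambda^0=-s\beta r^0$ and $\rho^2/\beta=\beta a^2R^2=a\rho R$, these estimates give $2V_0(\lambda)\le C_{\tau,s}\,a\rho R$ for $\|\lambda\|\le\rho$. Each of the two terms in (\ref{ratebound}) is therefore at most $\epsilon/2$. Finally, $\nu T/\gamma=\nu R^2/\epsilon$.
\end{proof}

\begin{remark}\rm
For fixed $\gamma$, Theorem~\ref{rate} obtains the $\C{O}(1/T)$ rate with a number of component gradients that grows like $\sqrt T$, compared with $T^{1+\varrho}$ in \cite{BHSZ21}. This does not require knowledge of $R$ or $\lambda^*$. Such knowledge is used only for the tuning in Theorem~\ref{upper}.
\end{remark}

\section{Lower complexity bounds}
We now show that neither count in Theorem~\ref{upper} can be improved by more than a constant factor. In all examples, $x^0=0$ and the sets $\C{X}$ and $\C{Y}$ are whole spaces.

An unconstrained finite sum is viewed as an instance of (\ref{P}) with $A=0$, $B=-1$, $b=0$, $g=0$ and $\lambda^*=0$. Then $\Err\ge f(x)-\min f$. Suppose its components are $\nu_0$-smooth and it has a minimizer of norm at most $R_0$. The substitution
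\begin{equation}\label{scale}
f_j(x)\ \longmapsto\ \frac{\nu R^2}{\nu_0R_0^2}\,f_j\Big(\frac{R_0}Rx\Big)
\end{equation}
produces a problem in $\C{P}$ with an equivalent oracle.

\subsection{Two auxiliary lemmas}
Let
\[
H(t)=\max_{0\le p\le1}\big(pt-\tfrac12p^2\big).
\]
Thus $H(t)$ equals $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. We use $H$ to hide an affine function behind a known quadratic.

\begin{lemma}\label{gate}
Let $P\succ0$, let $\ell$ be affine, and suppose that $q(w)=\ell(w)-\|w\|_P^2$ is bounded above by $\bar q\ge0$. Then $\psi(w)=\|w\|_P^2+H(q(w))$ is convex and $\|P\|(2+4\bar q)$-smooth. Moreover, $\psi\ge\ell-1/2$, with equality where $q\ge1$.
\end{lemma}
\begin{proof}
Write $q(w)=\max q-\|w-w_0\|_P^2$. Where $q\ge0$, we have
\[
\|\nabla q(w)\|^2=4\|P(w-w_0)\|^2\le4\|P\|\bar q.
\]
On a line with unit direction $u$, the function $\psi$ is continuously differentiable and piecewise polynomial. Its second derivative is
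\[
2(1-H'(q))\|u\|_P^2+H''(q)\ip{\nabla q}u^2\in\big[0,\ \|P\|(2+4\bar q)\big].
\]
This gives convexity and the quadratic upper bound that, for convex functions, is equivalent to smoothness \cite[Theorem 2.1.5]{Nes04}. The last claim follows from the formula for $H$.
\end{proof}
\smallskip

The second lemma is a version of the standard argument with random hidden directions; see \cite{CDHS20,WS16}. Let $\C{I}$ be a finite set, and write $x=(x_i)_{i\in\C{I}}$ with $x_i\in\R^D$. Let $v=(v_i)_{i\in\C{I}}$ consist of independent uniform elements of $\{\pm D^{-1/2}\}^D$. We regard $v_i$ as a unit vector supported on block $i$. Fix $\eta>0$. A point $x$ is \emph{blind outside} $\C{S}\subset\C{I}$ if
\[
|\ip{v_i}{x_i}|\le\eta\|x_i\|\qquad\mbox{for all }i\notin\C{S}.
\]

Consider convex differentiable functions $f_j$ that depend on $v$. A \emph{revealing rule} of length $Q$ assigns two objects to each index sequence $(j_1,\ldots,j_t)$ with $t\le Q$:
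\begin{itemize}
\item a set $\C{S}_t\subset\C{I}$, such that $\emptyset=\C{S}_0\subset\C{S}_1\subset\cdots$ along each sequence;
\item a convex differentiable function $\tilde f_t\le f_{j_t}$ that depends on $v$ only through $(v_i)_{i\in\C{S}_t}$ and equals $f_{j_t}$ at every point blind outside $\C{S}_t$.
\end{itemize}

\begin{lemma}\label{hide}
Suppose that a revealing rule of length $Q$ exists and that $D\ge4(Q+1)|\C{I}|/\eta^2$. Let a randomized method make at most $Q$ queries for values, gradients and proximal points of the $f_j$, and return one or two points. Suppose its error is nonnegative, and is at least $e$ whenever the returned points are blind outside $\C{S}_Q$. Then, for some $v$, its expected error is at least $e/2$.
\end{lemma}
\begin{proof}
Fix the random seed, and add dummy queries so that there are exactly $Q$. Consider the simulated run in which query $t$ is answered using $\tilde f_t$.

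Suppose $v'$ agrees with $v$ on the set $\C{S}_t$ produced by $v$. By induction, the two simulated runs have the same first $t$ queries and answers, and hence the same $\C{S}_t$. So, conditionally on $\C{S}_t$ and $(v_i)_{i\in\C{S}_t}$, the remaining vectors are still uniform. Under this conditioning, the $t$-th query point and the returned proximal point are fixed. For $t=Q$, so are the outputs.

For a fixed $x_i$ we have $\E\ip{v_i}{x_i}^2=\|x_i\|^2/D$. By Markov's inequality and a union bound, all of these at most $2Q+2$ points are blind outside their respective sets with probability at least
\[
1-\frac{(2Q+2)|\C{I}|}{D\eta^2}\ge\frac12.
\]

On this event, the nonnegative differentiable function $f_{j_t}-\tilde f_t$ vanishes at the query point, so the values and gradients agree there. It also vanishes at the simulated proximal point, which therefore solves the true proximal problem as well. By induction, the true run coincides with the simulated one. Thus the error averaged over $v$ is at least $e/2$ for each seed. Average over the seed and select one of the finitely many $v$.
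\end{proof}

\subsection{Necessity of the iterated logarithm}
The next construction has $K$ levels. The solution on each level is a normalized sum of $N$ hidden vectors, one per component. The hidden vectors of a level are visible only near the solution on the previous level. Quadratic terms prevent a method from exposing them by rescaling a partial sum. As a result, each level costs a fixed fraction of a pass through the data.

\begin{proposition}\label{tower}
Let $N\ge2$, let $K\ge1$ be an integer, and put $N_l=N^{2^{1-l}}$. Assume that $K=1$ or $N_K\ge32$. For every method making at most $K\lfloor N/2\rfloor$ $f$-queries, there is an unconstrained problem in $\C{P}$ on which
\[
\E[\Err]\ge\frac{\nu R^2N_K}{5440\,KN}.
\]
For $K=1$, the right side can be replaced by $\nu R^2/10$.
\end{proposition}
\begin{proof}
Take $\C{I}=\{1,\ldots,K\}\times\{1,\ldots,N\}$ and $\eta^2=1/(5N)$. Write $x_l=(x_{l,j})_{j\le N}$ for level $l$, and define the unit vector $v_l=N^{-1/2}\sum_jv_{l,j}$. Set
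\[
c_l=\frac{32\sqrt N}{N_l},\qquad\mu_l=\frac{N_l}{64N}\quad(l<K),\qquad\mu_K=\frac{N_K}{32N}.
\]
For $2\le l\le K$ we have $32\le c_l\le\sqrt N$, and we define
\[
q_{l,j}(x)=3-8\|x_{l-1}-v_{l-1}\|^2-\|x_l\|^2-c_l\ip{v_{l,j}}{x_l}.
\]
The components are
\[
f_j(x)=\sum_{l=1}^K\frac{\mu_l}2\|x_l\|^2-\frac{\ip{v_{1,j}}{x_1}}{c_1}
+\sum_{l=2}^K\frac{8\|x_{l-1}\|^2+\|x_l\|^2+H(q_{l,j}(x))}{c_l^2}.
\]

\emph{Smoothness.} Lemma~\ref{gate} applies to each numerator in the last sum, with $\|P\|=8$, $\bar q=3+c_l^2/4$ and
\[
\ell_{l,j}(x)=16\ip{v_{l-1}}{x_{l-1}}-5-c_l\ip{v_{l,j}}{x_l}.
\]
So each term of that sum is convex and $(8+112/c_l^2)$-smooth. Terms whose indices have the same parity involve disjoint variables, and $\mu_l\le1/32$. Hence $f_j$ is convex and $17$-smooth. For $K=1$, it is $(1/32)$-smooth.

\emph{The minimizer.} Replace each numerator by its lower bound $\ell_{l,j}-1/2$ and average over $j$. Since $N_{l+1}^2=N_l$, the coefficient of $\ip{v_l}{x_l}$ becomes
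\[
-\frac1{c_l\sqrt N}+\frac{16}{c_{l+1}^2}=-\frac{N_l}{32N}+\frac{N_l}{64N}=-\mu_l\qquad(l<K).
\]
For $l=K$ it becomes $-1/(c_K\sqrt N)=-\mu_K$. The resulting minorant of $f$ is therefore a constant plus $\sum_l\frac{\mu_l}2\|x_l-v_l\|^2$.

At $x^*=(v_1,\ldots,v_K)$ we have $q_{l,j}(x^*)=2-c_l/\sqrt N\ge1$, so the minorant equals $f$ there. Thus $x^*$ minimizes $f$, $\|x^*\|^2=K$, and
\begin{equation}\label{growth}
f(x)-\min f\ge\frac{\mu_K}2\|x_K-v_K\|^2.
\end{equation}

\emph{The revealing rule.} Divide the queries into $K$ consecutive batches of size $\lfloor N/2\rfloor$. If query $t$ belongs to batch $m$, let $\C{S}_t$ contain all indices of levels below $m$. Let it also contain $(m,j)$ for every $j$ queried in this batch up to and including time $t$. Obtain $\tilde f_t$ from $f_{j_t}$ by deleting $H(q_{l,j_t})$ for all $l>m$. This is a convex differentiable minorant that involves only revealed vectors.

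Let $x$ be blind outside $\C{S}_t$. For $(l,j)\notin\C{S}_t$,
\[
\Big\|x_{l,j}-\frac{v_{l,j}}{\sqrt N}\Big\|^2\ge\|x_{l,j}\|^2-\frac{2\eta}{\sqrt N}\|x_{l,j}\|+\frac1N\ge\frac{1-\eta^2}N.
\]
Every level $l\ge m$ has at least $N/2$ unrevealed indices. Hence
\begin{equation}\label{far}
\|x_l-v_l\|^2\ge\frac{1-\eta^2}2\qquad(l\ge m).
\end{equation}
For $l>m$, it follows that
\[
q_{l,j}(x)\le-1+4\eta^2-\|x_l\|^2+c_l\eta\|x_l\|\le-1+4\eta^2+\frac{N\eta^2}4<0.
\]
All deleted terms thus vanish at $x$, as a revealing rule requires.

\emph{The error.} By (\ref{growth}) and (\ref{far}), an output that is blind outside the final revealed set has error at least $\mu_K/5$. For large $D$, Lemma~\ref{hide} gives an instance with expected error at least $\mu_K/10=N_K/(320N)$. Apply (\ref{scale}) with $R_0^2=K$ and $\nu_0=17$, or with $\nu_0=1/32$ when $K=1$.
\end{proof}

\subsection{The remaining terms}
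For the other two bounds we use the alternating chain of Woodworth and Srebro \cite{WS16}. We modify it with Lemma~\ref{gate}, so that queries of any norm are covered and the multiplier is controlled.

\begin{proposition}\label{chain}
{\rm(a)} Let $N\ge2$ and let $K\ge1$ be an integer. Every method making at most $K\lfloor N/2\rfloor/2$ $f$-queries has $\E[\Err]\ge\nu R^2/(96NK^2)$ on some unconstrained problem in $\C{P}$.

{\rm(b)} Every method making at most $Q$ $g$-queries has $\E[\Err]\ge a\rho R/(12(2Q+1))$ on some problem in $\C{P}$ with all $f_j=0$.
\end{proposition}
\begin{proof}
\emph{One chain.} Take $\C{I}=\{1,\ldots,K\}$ and $\eta=1/(96K^2)$. Put $t_0(x)=1$ and $t_l(x)=\ip{v_l}{x_l}$. Put $w_1(x)=x_1$ and $w_l(x)=(x_{l-1},x_l)$ for $l\ge2$. Define the links
\[
\psi_l=\eta\|w_l\|^2+H\big(t_{l-1}-t_l-\eta-\eta\|w_l\|^2\big),\qquad1\le l\le K.
\]
Let $\Phi_1$ be the sum of the odd links, $\Phi_2$ the sum of the even links, and $\Phi=\Phi_1+\Phi_2$.

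By Lemma~\ref{gate} with $\bar q=1+1/(2\eta)$, each link is convex and $3$-smooth. Links of the same parity involve disjoint variables, so $\Phi_1$ and $\Phi_2$ are nonnegative, convex and $3$-smooth. We have $\Phi(x)\ge\eta\|x\|^2$ and $\Phi(v_1,\ldots,v_K)\le2K\eta$. Hence $\Phi$ has a minimizer $x^*$, and
\begin{equation}\label{chainopt}
\Phi(x^*)\le2K\eta,\qquad\|x^*\|^2\le2K,\qquad
\sum_{i=1}^2\|\nabla\Phi_i(x^*)\|^2\le6\Phi(x^*)\le\frac1{8K}.
\end{equation}
The gradient bound holds because $0\le\Phi_i(x-\nabla\Phi_i(x)/3)\le\Phi_i(x)-\|\nabla\Phi_i(x)\|^2/6$.

For the revealing rule, keep a counter $m$, initially $0$, and let the revealed set be $\{1,\ldots,m\}$. Increase $m$ by one whenever $m<K$ and the function containing link $m+1$ is queried. After this update, the queried function contains only links $l\le m$ and $l\ge m+2$. Delete the $H$-terms of the latter. They vanish at blind points, where
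\[
t_{l-1}-t_l\le\sqrt2\,\eta\|w_l\|\le\eta+\eta\|w_l\|^2.
\]

We claim that if $y'$ and $y''$ are blind outside $\{1,\ldots,K-1\}$, then
\begin{equation}\label{chaingap}
\Phi_1(y')+\Phi_2(y'')-\Phi(x^*)+\frac{\|y'-y''\|}{2\sqrt K}\ge\frac1{4K}.
\end{equation}
Let $y^{(l)}$ be $y'$ for odd $l$ and $y''$ for even $l$. By telescoping and the Cauchy--Schwarz inequality,
\[
\sum_{l=1}^K(t_{l-1}-t_l)(y^{(l)})\ge1-t_K(y^{(K)})-\sqrt K\|y'-y''\|.
\]
For $p=1/(2K)$, the definition of $H$ gives
\[
\psi_l\ge(1-p)\eta\|w_l\|^2+p(t_{l-1}-t_l)-p\eta-p^2/2.
\]
At $y^{(K)}$, blindness gives $pt_K\le p\eta\|w_K\|\le(1-p)\eta\|w_K\|^2+p\eta$. Summing over $l$, we get
\[
\Phi_1(y')+\Phi_2(y'')+p\sqrt K\|y'-y''\|\ge p-\frac{Kp^2}2-(K+1)p\eta\ge\frac3{8K}-\eta.
\]
Since $\eta+2K\eta\le1/(8K)$, this proves (\ref{chaingap}).

\emph{Proof of (a).} Take $M=\lfloor N/2\rfloor$ independent chains on disjoint variables. Let $f_{2i-1}$ and $f_{2i}$ be the two functions of chain $i$, and let $f_N=0$ if $N$ is odd. Use one counter per chain. After $KM/2$ queries or fewer, at least $M/2$ counters are below $K$. By (\ref{chaingap}) with $y'=y''$, a blind output has error at least $M/(8NK)$. Apply Lemma~\ref{hide}, and then (\ref{scale}) with $\nu_0=3$ and $R_0^2=2KM$.

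\emph{Proof of (b).} Take one chain with $K=2Q+1$ and consider
\[
\min\{\Phi_1(y')+\Phi_2(y'')\mid x-y'=0,\ x-y''=0\}.
\]
It has the saddle point $x=y'=y''=x^*$ with $\lambda^*=-(\nabla\Phi_1(x^*),\nabla\Phi_2(x^*))$. By (\ref{chainopt}), it lies in the class with $a_0=\sqrt2$, $R_0=\sqrt{2K}$ and $\rho_0=1/\sqrt{2K}$.

A $g$-query is answered by one proximal query to each of $\Phi_1$ and $\Phi_2$, so the counter stays below $K$. The constraint residual has norm at least $\|y'-y''\|/\sqrt2$. Thus (\ref{chaingap}) and Lemma~\ref{hide} give an instance with
\[
\E[\Err]\ge\frac1{8K}\ge\frac{a_0\rho_0R_0}{12K}.
\]
Now scale the variables by $R/R_0$, the objective by $a\rho R/(a_0\rho_0R_0)$, and the matrices $A,B$ by $a/a_0$. This gives the class parameters $(a,R,\rho)$ and multiplies the error by the same factor as the objective.
\end{proof}

\subsection{Optimality of the proposed algorithm}

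\begin{theorem}\label{lower}
Suppose a randomized method is $\epsilon$-accurate on $\C{P}(N,\nu,a,R,\rho)$, and put $\kappa=\nu R^2/\epsilon$.
\begin{itemize}
\item[{\rm(I)}] If $N\ge2$, $\kappa>10$, and the method always makes at most $Q_f$ $f$-queries, then $Q_f\ge\C{G}(N,\kappa)/144$. This holds even if accuracy is required only on unconstrained problems.
\item[{\rm(II)}] If $\epsilon\le a\rho R/24$ and the method always makes at most $Q_g$ $g$-queries, then $Q_g\ge a\rho R/(48\epsilon)$.
\end{itemize}
In each statement, queries of the other kind are unlimited. Under these conditions, Algorithm~\ref{algo} with the parameters of Theorem~\ref{upper} attains both bounds in the same run, up to factors depending only on $(\tau,s)$.
\end{theorem}
\begin{proof}
Proposition~\ref{tower} with $K=1$ gives $Q_f>\lfloor N/2\rfloor\ge N/3$. If $\Lambda<8$, this implies $N\Lambda\le24Q_f$.

If $\Lambda\ge8$, take $K=\lfloor\Lambda/2\rfloor\ge4$. Then $\log N/\log(2+N/\kappa)=2^\Lambda-2\ge2^{2K-1}$, and so
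\[
N_K\ge(2+N/\kappa)^{2^K}\ge2^{2^K-1}(2+N/\kappa)>\max\{32,\ 5440KN/\kappa\}.
\]
The bound in Proposition~\ref{tower} then exceeds $\epsilon$. Hence $Q_f>KN/3$, and again $N\Lambda\le24Q_f$.

If $\kappa<100N$, then $\sqrt{N\kappa}<10N<30Q_f$. Otherwise, take $K=\lfloor\sqrt{\kappa/N}/10\rfloor\ge\sqrt{\kappa/N}/20$. Since $96NK^2<\kappa$, Proposition~\ref{chain}(a) gives $Q_f>KN/6$. In both cases $\sqrt{N\kappa}\le120Q_f$. Adding the two estimates proves (I).

Proposition~\ref{chain}(b) gives $Q_g\ge a\rho R/(24\epsilon)-1/2$, which implies (II).
\end{proof}

\begin{remark}\rm
(I) If $10<\kappa\le N^{1-\delta}$ for a fixed $\delta>0$, a bounded number of passes through the data suffices. At $\kappa=N$, the optimal number of passes has order $\log\log N$. So the bound $\Omega(N+\sqrt{N\kappa})$ of \cite{WS16} cannot be attained for all $N$ and $\kappa$, and the additional term in \cite{SJM20} is intrinsic.

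(II) The hard instances have large dimension, and better bounds may hold in a fixed dimension. Optimality is asserted for $f$-queries and $g$-queries only. Algorithm~\ref{algo} also uses $\C{O}(T)$ products with $A$, $A\tr$ and $B$, and one projection per cell. For lower bounds on matrix products for deterministic first-order methods, see \cite{OX21}.
\end{remark}

\section{Conclusion}
For problem (\ref{P}) with globally smooth convex components, a saddle point and solvable subproblems, we gave a symmetric stochastic ADMM with an $\C{O}(1/T)$ expected ergodic error on the whole region $\Delta$. No bound on the variance is needed. In the parameter range of Theorem~\ref{lower}, the tuned method attains the dimension-free minimax numbers of component queries and of subproblems simultaneously, up to constant factors. The lower bound includes an iterated logarithm that is present even without constraints. The results concern the ergodic output; the last iterate and numerical performance were not studied.

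\section{Appendix: further discussions}
Theorem~\ref{rate} also covers analogues of two variants considered in \cite{BHSZ21}.

\subsection{A stochastic ALM}
For $\min\{f(x)\mid Ax=b,\ x\in\C{X}\}$, take $B=0$ and $g=0$. Then (\ref{outer}) reduces to one multiplier update with stepsize $\sigma=\tau+s$. Since $(1,\sigma-1)\in\Delta$ for $0<\sigma\le2$, Theorem~\ref{rate} applies to the resulting augmented Lagrangian method (ALM) for all these stepsizes.

\subsection{Multi-block extension in partially Jacobi update}
Suppose that $g(y)=\sum_{i=1}^qg_i(y_i)$, $\C{Y}=\C{Y}_1\times\cdots\times\C{Y}_q$ and $B=(B_1,\ldots,B_q)$. As in \cite{BHSZ21}, choose
\[
L=q\beta\,\mathrm{diag}(B_1\tr B_1,\ldots,B_q\tr B_q)-\beta B\tr B,
\]
which is positive semidefinite by the Cauchy--Schwarz inequality. The $y$-subproblem then splits into $q$ independent problems. If they are solvable, Theorem~\ref{rate} applies with the same gradient count.

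\end{document}
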